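# Inflection Points of Stable Flexible Cables Held by Two Robot Hands Under Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract—** A weightless planar elastic cable clamped at both ends is unstable once it has three interior inflection points. Levin, Rimon and Shapiro base a cable steering scheme on this rule and propose to extend the scheme to gravity. This paper shows how far the rule survives. The cable is a uniform non-stretchable rod in a vertical plane, allowed to cross itself without contact forces. For every positive weight, a stable shape has at most fourteen inflection points, and some stable shape has six. For all sufficiently small positive weights the maximum is determined exactly: it is *six* in general, *five* with equal endpoint tangents, *four* without self-intersection, and *three* under both restrictions.

## I. Introduction

A planner that steers a flexible cable by two robot hands must keep the cable in stable equilibrium. Levin, Rimon and Shapiro [1] select the shapes of a weightless cable by counting inflection points: a shape with three or more interior inflection points is discarded. The first extension they propose is steering under gravity, where they expect the weightless solutions to describe light cables. This paper asks how many inflection points a stable cable can have once it has weight.

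**Related work:** Born [2] showed that clamped elastica without zeros of curvature are stable, and Maddocks [3] analyzed the instability of higher modes. Sachkov [4] proved that a stable clamped elastica has at most two interior inflection points. Miura and Yoshizawa [5] extended this bound to a wide class of curvature energies. Both proofs use the periodicity of the curvature, which gravity destroys.

Rods under their own weight, called *heavy elastica*, are surveyed by Wang [6]. Della Corte et al. [7] prove that a heavy cantilever has stable curled shapes. In robotics, gravity has been handled by numerical models of the rod [8]. We know of no earlier bound on the inflection points of a stable heavy elastica with two clamped ends.

Several tools used here are borrowed. These are Kirchhoff's pendulum analogy, Jacobi's positivity argument, and the principle that an equal-energy competitor with a corner implies instability, which is central in [5]. Using derivatives of a solution as test functions is familiar from inhomogeneous reaction-diffusion equations [9].

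**Paper contributions:** Consider a uniform planar cable of length $L$, stiffness $EI$ and weight $w$ per unit length, with contact forces ignored. Its dimensionless weight is $W=wL^3/EI$. For every $W>0$, the paper proves that stable shapes have at most fourteen inflection points. It also constructs, for every $W>0$, stable shapes with six, and with five under equal endpoint tangents. For $0<W\le W_0$, where $W_0$ is an absolute constant, the exact maxima are as follows.

| | Arbitrary endpoint tangents | Equal endpoint tangents |
|---|:-:|:-:|
| Self-intersection allowed | **6** | **5** |
| No self-intersection | **4** | **3** |

The lower right entry is the class of shapes steered in [1]. Thus the weightless rule fails under arbitrarily weak gravity even in this class, where the correct rule for light cables discards four or more inflection points. The constant $W_0$ comes from a compactness argument and is not explicit.

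Sections II and III set up the equilibrium equation and its pendulum form. Section IV proves the bound for all weights, and Section V proves the bounds for light cables. Section VI constructs the four extremal examples. An appendix carries out one computation.

## II. Cable Equilibrium and Stability Under Gravity

This section describes the second variation of the cable energy and two identities for the cable curvature.

Let $s$ be arclength, $\theta(s)$ the tangent angle, $\kappa=\theta'$ the curvature and $y(s)$ the height. In units where $EI=1$, the total energy is

$$\mathcal E=\int\left(\tfrac12\kappa^2+wy\right)ds. \tag{1}$$

A shape is *stable* if $\theta$ is a local minimum of $\mathcal E$ in $H^1$, with endpoint positions and tangents fixed. *Equal endpoint tangents* means equal unit vectors. An *inflection point* is an interior point where $\kappa$ changes sign. Straight shapes have none and are excluded from now on.

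The multiplier rule gives, after a shift of the origin of $s$,

$$\theta''=H\sin\theta-ws\cos\theta . \tag{2}$$

Here $F=(H,ws)$ is the internal force and $H$ is constant. The cable occupies an interval of length $L$ that need not contain $s=0$, and the solution extends to all real $s$. Write $R=|F|$ and $T=H\cos\theta+ws\sin\theta$. The second variation and its two real constraints are

$$Q(\eta)=\int\left(\eta'^2+T\eta^2\right)ds,\qquad \int\eta\, e^{i\theta}ds=0 . \tag{3}$$

A function $\eta\in H_0^1$ satisfying the constraints is *admissible*. Stability implies $Q\ge0$ on admissible functions, and positive definiteness implies stability. In particular, three functions with disjoint supports and $Q<0$ imply instability, since a nonzero combination of them is admissible.

Differentiating (2) and using $T'=-\kappa\kappa'+w\sin\theta$ gives

$$-\kappa''+T\kappa=w\cos\theta,\qquad \kappa'''=(T-\kappa^2)\kappa'+2w\kappa\sin\theta . \tag{4}$$

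By the second identity $\kappa$ has no triple zero, so the inflection points are its simple interior zeros. By the first, any two zeros $s_1<s_2$ of $\kappa$ satisfy

$$Q\left(\kappa\,1_{[s_1,s_2]}\right)=w\left(\sin\theta(s_2)-\sin\theta(s_1)\right). \tag{5}$$

An *arc* is the part of the cable between consecutive inflection points. It is *positive* or *negative* according to the sign of $\kappa$.

**Lemma 1 [Limits]:** *Consider forms $\int(\eta'^2+T_n\eta^2)$ on $H_0^1(I_n)$ with constraints $\int\eta f_n=\int\eta g_n=0$. Suppose $I_n$ converges to a bounded interval of positive length. Suppose also that $T_n,f_n,g_n$ converge uniformly to continuous functions, the last two being linearly independent. Then the constrained minimum over $\|\eta\|_{L^2}=1$ converges to that of the limit problem.*

**Proof:** Rescale to a common interval. By independence, an error $r$ in the constraints can be repaired by adding two fixed smooth functions with coefficients $O(r)$. This bounds the upper limit. The minimizers are bounded in $H^1$, so weak lower semicontinuity bounds the lower limit. $\square$

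## III. The Cable as a Damped Pendulum

This section measures the cable tangent against the direction of the internal force.

Choose the length unit so that $w=1$. The reflection $\theta\mapsto\pi-\theta$ lets us assume $H\ge0$. Eq. (2) also has the symmetry $\theta(s)\mapsto-\theta(-s)$, which preserves the signs of arcs. Every statement about $s\ge0$ therefore has a mirror image in $s\le0$.

Write $F=R(\cos\alpha,\sin\alpha)$ with $|\alpha|\le\pi/2$, and define

$$\varphi=\theta-\alpha,\quad \rho=\sqrt R,\quad K=\kappa/\rho,\quad \varepsilon=R^{-3/2},\quad \beta=\varepsilon\cos\alpha,\quad \gamma=\tfrac12\varepsilon\sin\alpha .$$

Eq. (2) reads $\kappa'=R\sin\varphi$, so $R>0$ at every inflection point. Let dots denote derivatives in the variable $\tau$ given by $d\tau=\rho\,ds$. Direct differentiation gives

$$\dot\alpha=\beta,\quad \dot\rho=\gamma\rho,\quad \dot\varepsilon=-3\gamma\varepsilon,\quad \dot\beta=-5\beta\gamma,\quad \dot\gamma=\tfrac12\beta^2-3\gamma^2, \tag{6}$$

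$$\dot\varphi=K-\beta,\qquad \dot K=\sin\varphi-\gamma K,\qquad \ddot\varphi=\sin\varphi-\gamma\dot\varphi+4\beta\gamma . \tag{7}$$

For $s>0$, the quantity $S=s\rho$ satisfies

$$\dot S\ge1,\qquad \tfrac12\beta^2S\le\gamma=\tfrac12\varepsilon^2S\le\frac1{2S}. \tag{8}$$

Define the pendulum energy $E=\tfrac12\dot\varphi^2+\cos\varphi$ and two variants,

$$G=E-\tfrac12\beta^2=\tfrac12K^2-\beta K+\cos\varphi,\qquad V=E+\tfrac25\beta^2.$$

By (6) and (7),

$$\dot E=-\gamma\dot\varphi(\dot\varphi-4\beta),\qquad \dot G=-\gamma K(K-6\beta),\qquad \dot V=-\gamma(\dot\varphi-2\beta)^2. \tag{9}$$

The second variation becomes $Q(\eta)=\int\rho(\dot\eta^2+\eta^2\cos\varphi)\,d\tau$, with operator $\mathcal L\eta=-\ddot\eta-\gamma\dot\eta+\eta\cos\varphi$. The main test function is $p=-\dot\varphi$. Differentiating (7) gives

$$\mathcal Lp=\left(\tfrac12\beta^2-3\gamma^2\right)p+2\beta\left(\beta^2-16\gamma^2\right), \tag{10}$$

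and on any interval

$$\int\rho\left(\dot p\dot\eta+p\eta\cos\varphi\right)d\tau=\big[\rho\,\dot p\,\eta\big]+\int\rho\,\eta\,\mathcal Lp\,d\tau . \tag{11}$$

**Lemma 2 [Negative arcs]:** *On a negative arc $[s_1,s_2]$ with $s_1\ge0$, a branch of $\varphi$ decreases from $2\pi-\delta_1$ to $\delta$, where $0<\delta_1\le\delta<\pi$. On this arc $\cos\delta\le G\le1$, and*

$$\cos\delta_1-\cos\delta=\int\gamma|K|\left(|K|+6\beta\right)d\tau . \tag{12}$$

**Proof:** Since $\kappa'(s_1)<0$, we can take $\varphi(s_1)=2\pi-\delta_1\in(\pi,2\pi)$. On the arc, $\dot\varphi\le0$, $\dot G\le0$ and $\cos\varphi\le G$. Hence $\varphi$ stays in $[\delta_1,2\pi-\delta_1]$. Since $\kappa'(s_2)>0$, it ends below $\pi$. Finally, $G=\cos\varphi$ at both ends, so (9) gives the remaining claims. $\square$

## IV. A Stability Bound for All Cable Weights

This section shows that the number of inflection points of a stable cable is bounded independently of its weight.

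**Theorem 1 [All weights]:** *For every $W>0$, a stable cable shape has at most fourteen inflection points. For every $W>0$, there is a stable shape with six inflection points, and a stable shape with equal endpoint tangents and five inflection points.*

The examples appear in Section VI. For the upper bound, call a negative arc $[s_1,s_2]$ in $s\ge0$ *wide* if its final angle $\theta_2=\alpha(s_2)+\delta$ is less than $\pi/2$. Otherwise call it *narrow*. Wide arcs require $H>0$.

**Lemma 3 [Narrow arcs]:** *Every wide arc precedes every narrow arc. If a positive arc $P$ immediately follows a narrow arc, then $Q(\kappa1_P)<0$.*

**Proof:** For a fixed angle $\omega$, put $Y_\omega=\tfrac12\kappa^2+T-F\cdot(\cos\omega,\sin\omega)$. Then $Y_\omega'=\sin\theta-\sin\omega$. At the end of a negative arc, $Y_{\pi/2}=R(\cos\delta-\sin\alpha)$, which is positive exactly when the arc is wide. Since $Y_{\pi/2}$ is non-increasing, the first claim follows.

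On $P$ the angle increases from $\theta_2\in[\pi/2,3\pi/2)$, and $\sin\theta<\sin\theta_2$ as long as $\theta_2<\theta<3\pi-\theta_2$. If $\theta$ reached $3\pi-\theta_2$, then $Y_{\theta_2}$, which starts at zero, would be negative there. But its value there is $\tfrac12\kappa^2-2H\cos\theta_2\ge0$. So $P$ ends earlier, and (5) is negative. $\square$

**Lemma 4 [After a wide arc]:** *Let a wide arc $[s_1,s_2]$ be followed by a positive arc.*

*(a) For all $s\ge s_2$, one has $0<\varphi<2\pi$ and $\beta^2<4/15$.*

*(b) On each later positive arc, $\varphi$ starts below $\pi$ and ends above $\pi$. Call its first point with $\varphi=\pi$ its center. From the first center onward, $S>5$.*

**Proof:** Put $b=\beta(s_2)$, $\psi=2\pi-\varphi$ and $X=K^2+2\beta|K|=2(G-\cos\psi)$. On the wide arc, $\beta\ge b$ and $0\le X\le4$. Hence

$$\frac{d\alpha}{d\psi}=\frac{\beta}{\sqrt{X+\beta^2}}\ge\frac b{\sqrt{X+b^2}}\ge\mu:=\frac b{\sqrt{4+b^2}} .$$

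It follows that $\alpha\ge\mu(\psi-\delta)$. At $s_2$ this gives $\mu(2\pi-2\delta)<\pi/2-\delta$. So $\mu<1/4$, that is, $b^2<4/15$.

For $\psi\in[\pi/2,3\pi/2]$ we have $X\ge-2\cos\psi$, and therefore $X/\sqrt{X+b^2}\ge-2\cos\psi/\sqrt{2+b^2}$. Also $\gamma=\tfrac12\beta\tan\alpha\ge\tfrac12\alpha\dot\alpha$. By (12),

$$1-\cos\delta\ge\frac12\int\alpha X\,d\alpha\ge\frac{\mu b}{\sqrt{2+b^2}}\int_0^\pi u\sin u\,du=\frac{\pi b^2}{\sqrt{(4+b^2)(2+b^2)}}>b^2,$$

because $(64/15)(34/15)<\pi^2$. Thus $V(s_2)=\cos\delta+\tfrac9{10}b^2<1$. Both $V$ and $\beta$ are non-increasing, which proves (a). The signs of $\kappa'=R\sin\varphi$ at the ends of a positive arc give the first claim of (b).

The wide arc turns through more than $\pi$. On it $|\kappa'|\le R(s_2)$, and $\kappa$ vanishes at its ends. Hence $\pi<R(s_2)(s_2-s_1)^2/4$, so $S(s_2)>2\sqrt\pi$. On the next arc, $\dot\varphi\le K$ and $\dot K\le1$. So $\varphi$ needs a $\tau$-interval of length at least $\sqrt\pi$ to rise from $\delta<\pi/2$ to $\pi$. By (8), $S>3\sqrt\pi>5$ at the center. $\square$

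**Lemma 5 [Later wide arcs]:** *Let $N$ be a wide arc other than the first, and suppose a positive arc follows it. Then some $\eta\in H_0^1$ with $Q(\eta)<0$ is supported between the centers of the two positive arcs adjacent to $N$.*

**Proof:** On $N$ we have $p\ge\beta>0$. Let $(z,z')$ be the maximal $\tau$-interval containing $N$ on which $p>0$. By Lemma 4 it lies between the two centers, and $d=\varphi(z')\in(0,\pi/2)$. Since $S>5$, Eqs. (8)–(10) give on this interval

$$p\,\mathcal Lp\le\tfrac12\beta^2(p^2+4\beta p)\le-\tfrac15\dot E .$$

Moreover, $E$ decreases there by at most $1-\cos d\le\sin^2d$.

Since $E\ge\cos d>0$, we have $p^2>2$ where $\varphi=\pi$. Let $\tau_*$ be the last point of $(z,z')$ where $p=0.4\sin d$, and let a star denote values there. Then $d<\varphi_*<\pi$ and $\cos\varphi_*\ge-0.08$, so $\sin\varphi_*\ge0.99\sin d$.

Take $\eta=p$ on $[z,\tau_*]$. By (7), $\dot p\le-\sin\varphi-\gamma p$. Since $\rho$ increases, (11) shows that this piece contributes at most

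$$\rho_*\left(\tfrac15\sin^2d-p_*\sin\varphi_*-\gamma_*p_*^2\right).$$

On $[\tau_*,\tau_*+\tfrac32]$ take $\eta=p_*(\rho_*/\rho)^{1/2}\zeta$, where $\zeta$ decreases linearly from $1$ to $0$. Integration by parts shows that this piece contributes

$$\rho_*p_*^2\left(\tfrac12\gamma_*+\int\left[\dot\zeta^2+\left(\cos\varphi+\tfrac12\dot\gamma+\tfrac14\gamma^2\right)\zeta^2\right]d\tau\right)\le\rho_*p_*^2\left(\tfrac12\gamma_*+\tfrac65\right),$$

because $\tfrac12\dot\gamma+\tfrac14\gamma^2\le\tfrac14\beta^2<\tfrac1{15}$. With $\eta=0$ elsewhere,

$$Q(\eta)\le\rho_*(0.2-0.396+0.192)\sin^2d<0 .$$

It remains to check the support. After $z'$ we have $\gamma<0.1$ and $\beta<0.52$, so $\ddot\varphi\le1.21$ whenever $\dot\varphi\ge0$. Thus $\varphi$ rises by less than $\pi/2$ on $[z',z'+\tfrac32]$, and the support ends before the next center. $\square$

**Proof of the upper bound in Theorem 1:** Fifteen inflection points bound seven positive arcs. Call a positive arc *outer* if it immediately follows a negative arc lying in $s\ge0$, or immediately precedes one lying in $s\le0$.

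A positive arc that is not outer must be the last arc in $s\le0$, an arc with $0$ in its interior, or the first arc in $s\ge0$. These arcs are consecutive, so at most two of them are positive. Hence at least five positive arcs are outer.

Discard the outer arc nearest to $0$ on each side. Each remaining one gives a function with $Q<0$, by Lemma 3 or Lemma 5. Their supports are disjoint because wide arcs precede narrow ones. There are at least three such functions, so the shape is unstable. $\square$

## V. Sharp Stability Bounds for Light Cables

This section finds the exact maxima when the weight is small.

**Theorem 2 [Light cables]:** *There is an absolute constant $W_0>0$ such that, for every $0<W\le W_0$, the largest number of inflection points of a stable cable shape is*

- ***six** among all shapes,*
- ***five** among shapes with equal endpoint tangents,*
- ***four** among non self-intersecting shapes,*
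- ***three** among non self-intersecting shapes with equal endpoint tangents.*

*There is also an absolute constant $\varepsilon_0>0$ such that the four upper bounds hold at any positive weight, for shapes with $\varepsilon\le\varepsilon_0$ along the whole cable. In physical units, $\varepsilon=w\sqrt{EI}/R^{3/2}$.*

The lower bounds are the examples of Section VI.

**Proof of the upper bounds:** First we reduce light cables to small $\varepsilon$. Let $W\le1/4$ and suppose the cable has three inflection points. If $L^2\max R\le1/2$, then $|\kappa|\le L\max R$ and $L^2|T-\kappa^2|\le3/4$. Put $M=\max|\kappa'''|$. The three zeros give $|\kappa'|\le ML^2/2$ and $|\kappa|\le ML^3/6$. Then (4) gives $M\le(3/8+W/3)M$, forcing $\kappa\equiv0$. Hence $L^2\max R>1/2$. Since $R$ varies by at most $wL$, we get $L^2\min R>1/4$ and $\varepsilon\le8W$.

It therefore suffices to find $\varepsilon_0$. If none exists, there is a sequence of stable shapes with $\max\varepsilon\to0$ that all violate the same bound. Each has at least four inflection points. We pass to subsequences freely and suppress the index.

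Define the *offset* of an inflection point as the distance from $\varphi$ to $2\pi\mathbb Z$. On each shape choose an inflection point of largest offset, and let these offsets converge to $\delta_\infty\in[0,\pi]$. In the first two cases below, rescale so that $R=1$ at the chosen point, and let $x$ be arclength measured from it. Then $w\to0$, and the solutions converge smoothly on bounded intervals to a weightless elastica.

### Case 1: wavelike shapes, $0<\delta_\infty<\pi$

The limit is an oscillating pendulum, whose curvature has simple, equally spaced zeros. Four consecutive inflection points that include the chosen one converge to consecutive zeros $z_1<\dots<z_4$.

In the limit $\theta(z_3)=\theta(z_1)$. So $\kappa1_{[z_1,z_3]}$ is admissible on $[z_1,z_4]$ and has $Q=0$. It has a corner at $z_3$, whereas a constrained minimizer of $Q$ is smooth. The constrained minimum is therefore negative, and Lemma 1 contradicts stability.

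### Case 2: nearly straight compressed shapes, $\delta_\infty=\pi$

Here $\kappa\to0$ and $T\to-1$. On an interval longer than $3\pi$, the form $Q_0=\int(\eta'^2-\eta^2)$ is negative on a three-dimensional space. By stability, the cables converge to an interval of length $2m\le3\pi$.

Put $\nu=|\kappa'(0)|+|\kappa''(0)|$ and $k=\kappa/\nu$. By (4), $k$ converges in $C^3$ to a nonzero solution of $k_\infty'''=-k_\infty'$. Such a function has at most two zeros per half-open period, counted with multiplicity. By Rolle's theorem, the cables eventually have at most four inflection points.

Only the last bound can then be violated. So suppose there are exactly four inflection points and the endpoint tangents are equal. Write the constraints using the functions $\cos(\theta-\theta(0))$ and $\sin(\theta-\theta(0))/\nu$. These converge to the independent functions $1$ and $\int_0^xk_\infty$, so Lemma 1 applies.

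Let $Z_m$ be the space of zero-mean functions in $H_0^1(-m,m)$. On it, $Q_0$ has odd eigenfunctions $\sin(j\pi x/m)$ and even eigenfunctions $\cos\omega x-\cos\omega m$, where $\tan\omega m=\omega m$. Its two lowest eigenvalues are

$$(\pi/m)^2-1\quad\text{and}\quad(m_*/m)^2-1, \tag{13}$$

where $m_*\approx4.493$ is the first positive root of $\tan m=m$. Only one further constraint is available, so stability forces $m\le m_*$.

Up to a shift and a nonzero factor, $k_\infty=\cos x-\cos u$ with $0\le u\le\pi/2$. Four zeros require $m\ge\pi+u$, so $\cos u\ge|\cos m|$. Equal tangents give $\int k_\infty=0$, so $m\cos u\le|\sin m|$. Together these give $\tan m\ge m$. This forces $m=m_*$ and $u=m-\pi$. Consequently both endpoints of the limit interval are simple zeros of $k_\infty$.

Let $a<b$ be the first and last inflection points of a cable in the sequence. Let $h>0$ be the length of the longer end piece, say $[b,b+h]$. Then $h\to0$, and $k=O(h)$ on both end pieces.

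Equal tangents imply that $k$ satisfies both constraints exactly on the whole cable. By (4), they also imply $\int k(-k''+Tk)=0$. Hence $k1_{[a,b]}$ violates the normalized constraints by $O(h^2)$ and has $Q=O(h^2)$.

On $[b-h,b+h]$, replace this function by the linear interpolation between $k(b-h)$ and $0$. This changes $Q$ by $-\tfrac12k'(b)^2h+O(h^2)$ and the constraints by $O(h^2)$. Repairing the constraints as in Lemma 1 costs $O(h^2)$. Since $k'(b)$ has a nonzero limit, we obtain an admissible function with $Q<0$, a contradiction.

### Case 3: looped shapes, $\delta_\infty=0$

Return to the variables of Section III and take any negative arc. It starts with $\varphi$ just below $2\pi$, and it passes through $\varphi=\pi$ before $\kappa$ can return to zero. Put $\tau=0$ at this passage. Up to it, $\int|K|\,d\tau\le\pi$ and $K^2\le2(G+1)$. So (9) shows that $G\to1$ there, and $K(0)\to-2$. On bounded $\tau$-intervals,

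$$\varphi\to\varphi_\infty=4\arctan e^{-\tau},\qquad K\to-2\,\mathrm{sech}\,\tau .$$

The ends $\tau_1,\tau_2$ of the arc therefore tend to $-\infty$ and $+\infty$. After a similarity, the cable converges locally in $C^1$ to $(\tau-2\tanh\tau,\,-2\,\mathrm{sech}\,\tau)$. This curve crosses itself transversally at $\tau\approx\pm1.92$. So the cables self-intersect, and only the bounds six and five remain.

**Lemma 6 [A loop ends the cable]:** *Far enough along this sequence, if a negative arc lies in $s\ge0$, then its end is the last inflection point of the cable. Moreover, the final tangent angle of the cable lies in $(0,\pi)$ modulo $2\pi$.*

The lemma completes the proof. It allows at most three inflection points in $s\ge0$, and by symmetry at most three in $s\le0$. If there are six, each side contains a negative arc. The final tangent angle then lies in $(0,\pi)$ and the initial one in $(-\pi,0)$, modulo $2\pi$. So the endpoint tangents differ. $\square$

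**Proof of Lemma 6:** Take one such arc from each shape of a subsequence. Use the notation of Lemma 2, and write $\varepsilon$ for its value at $\tau=0$. By (8), $S(0)\ge|\tau_1|\to\infty$. The part $0\le\tau\le1$ of (12) gives $\delta^2\ge c\,\varepsilon^2|\tau_1|$ with $c>0$. Hence

$$\varepsilon=o(\delta). \tag{14}$$

By (6), on any window $|\tau|=O(1/\delta)$ we have $\beta,\gamma=O(\varepsilon)$, $\rho/\rho(0)\to1$ and $\alpha-\alpha(0)\to0$.

*The window.* Let $D$ be the distance from $\varphi$ to $2\pi\mathbb Z$. On each half of the arc, $\sin\varphi=\dot K+\gamma K$ has one sign and bounded integral. The $\tau$-length of the part where $D\ge\pi/2$ is also bounded. So $\int D\,d\tau=O(1)$ over the arc. Monotonicity of $\varphi$ gives $\tau_2=O(1/\delta)$, and $D(\tau)=O(1/|\tau|)$ for $\tau_1\le\tau<0$.

If $\tau_1\ge-2/\delta$, put $a=\tau_1$. Otherwise, the mean value theorem gives $a\in[-2/\delta,-1/\delta]$ with $p(a)=O(\delta^2)$. In both cases $a\to-\infty$, and

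$$|a|=O(1/\delta),\qquad D(a)=O(\delta),\qquad p(a)=o(\delta),\qquad \dot p(a)=O(\delta).$$

For $|\tau-\tau_2|\le1$, Eqs. (7) and (14) give

$$\varphi=\delta\cosh(\tau-\tau_2)+o(\delta)\quad\text{in }C^2. \tag{15}$$

*The test function.* Suppose the cable extends to $\tau_2+\tfrac12$, and put $\tau_*=\tau_2-\tfrac12$. Define $\eta_0=p-p(a)(1+a-\tau)_+$ on $[a,\tau_*]$. Continue it linearly to zero on $[\tau_*,\tau_*+1]$, and by zero elsewhere.

By (10), $\mathcal Lp=O(\varepsilon^2)$ on the window. Also $\int_a^{\tau_*} p\,d\tau\le2\pi$. So the integral term in (11), the boundary term at $a$ and the correction near $a$ all contribute $o(\delta^2)$ to $Q/\rho(0)$. Thus

$$\frac{Q(\eta_0)}{\rho(0)}=\delta^2\sinh\tfrac12\left(\tfrac43\sinh\tfrac12-\cosh\tfrac12\right)+o(\delta^2)<-\frac{\delta^2}5 .$$

*The constraints.* These read $C(\eta)=\int\eta e^{i\varphi}g\,d\tau=0$, where $g=e^{i(\alpha-\alpha(0))}\rho(0)/\rho$. On the window, $g=1+o(1)$ and $\dot g=O(\varepsilon)$. Integration by parts gives

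$$\int_a^{\tau_*}pe^{i\varphi}g\,d\tau=i\big[g(e^{i\varphi}-1)\big]_a^{\tau_*}+O\Big(\varepsilon\int D\,d\tau\Big).$$

The boundary terms, and the contribution of the linear piece, are $O(\delta)$ and real up to $o(\delta)$. The correction near $a$ contributes $o(\delta)$. Hence $\operatorname{Re}C(\eta_0)=O(\delta)$ and $\operatorname{Im}C(\eta_0)=o(\delta)$.

Fix a large $\Lambda$. Let $\chi_1$ be the tent function on $[\Lambda,2\Lambda]$ with integral one. Then $\|\chi_1\|_{H^1}^2=O(1/\Lambda)$ and $C(\chi_1)=1+O(e^{-\Lambda})+o(1)$. Let $\chi_2$ be a fixed bump in $[0,1]$ with $\int\chi_2\sin\varphi_\infty=1$. Then $\eta=\eta_0+t_1\chi_1+t_2\chi_2$ is admissible for some $t_1=O(\delta)$ and $t_2=O(e^{-\Lambda}\delta)+o(\delta)$, with $O$-constants independent of $\Lambda$.

By (11), the cross terms with $\eta_0$ are $O(\delta\varepsilon^2)$. Therefore

$$Q(\eta)/\rho(0)\le\left(-\tfrac15+O(1/\Lambda)+o(1)\right)\delta^2<0,$$

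contrary to stability.

So the cable ends before $\tau_2+\tfrac12$. By (15), $\varphi$ is small and positive on the remaining piece. Hence $\kappa'>0$ there, and the final angle $\alpha+\varphi$ lies in $(0,\pi)$. $\square$

## VI. Extremal Examples

This section constructs the shapes that complete Theorems 1 and 2.

The first two are shallow arches. Take $H=-1$ in (2), let $w>0$ be small, and write $\theta=w\vartheta$. As $w\to0$, the equation tends smoothly to $\vartheta''+\vartheta=-s$. On $[-m,m]$, the second variation tends to $Q_0$ on $Z_m$, with the further constraint $\int\eta\vartheta=0$.

If this limit is positive definite, Lemma 1 gives stable shapes for all small $W=w(2m)^3$. They are graphs, so they do not self-intersect. Sign changes of $\vartheta'$ persist.

**Example 1—three inflection points, equal tangents:** Take $m=4\pi/3$, $q=\sin m/m$ and

$$\vartheta=f/q,\qquad f(s)=\sin s-qs-\tfrac12\cos s .$$

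The signs of $f'$ at $-m,-\pi,0,\pi$ are $+,-,+,-$. Also $f(m)=f(-m)$. The derivative of $\vartheta(m)-\vartheta(-m)$ with respect to the initial value $\vartheta'(0)$ is $2\sin m\ne0$. By the implicit function theorem, equal endpoint tangents can be maintained for small $w>0$.

Since $\pi<m<m_*$, Eq. (13) shows that $Q_0$ has one negative eigenvalue on $Z_m$ and that all others are positive. The appendix gives $\xi\in Z_m$ such that $-\xi''-\xi-f$ is constant and $Q_0(\xi)<0$. The constraint $\int\eta f=0$ says precisely that $\eta$ is $Q_0$-orthogonal to $\xi$. Hence $Q_0$ is positive definite on the admissible functions. $\circ$

**Example 2—four inflection points:** Take $m=\pi+2h$ and $\vartheta=-s-\sin s/\cos h$. For small $h>0$, the derivative $\vartheta'$ has four simple interior zeros, at $\pm\pi\pm h$.

At $h=0$, the form $Q_0$ is non-negative on $Z_\pi$, with kernel spanned by $\sin s$. This function is not admissible, since $\int\vartheta\sin s\,ds=-3\pi$. So the constrained form is positive definite at $h=0$, and by Lemma 1 it remains so for a fixed small $h>0$. $\circ$

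The other two examples are rows of loops hanging from a taut cable. Their stability comes from a counterpart of Born's theorem, in which the curvature is compared with the catenary curvature $\alpha'$. Take $w=1$ again.

**Lemma 7 [Stability]:** *An equilibrium with $|s|<H/2$ along the cable and $\kappa<\alpha'$ at all interior points is stable.*

**Proof:** The hypotheses say that $\beta>4|\gamma|$ and $p>0$. By (10), $\mathcal Lp>0$. Let $J>0$ be the first Dirichlet eigenfunction of $\mathcal L$, with eigenvalue $\lambda$. Integration by parts gives

$$\lambda\int\rho\,pJ\,d\tau=\int\rho J\mathcal Lp\,d\tau-\big[\rho\,p\dot J\big]>0.$$

So $Q$ is positive definite on all of $H_0^1$. $\square$

**Example 3—six inflection points, any weight:** Fix $W>0$, so that $L=W^{1/3}$. For large $H$ and $s_0\in[L/4,L/2]$, put $\beta_0=\beta(s_0)$ and solve (7) with

$$\varphi(s_0)=0,\qquad p(s_0)=\beta_0/2 .$$

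On $[L/4,L]$ we have $\beta\asymp H^{-3/2}$, $\gamma\asymp H^{-5/2}$ and $\rho\asymp H^{1/2}$. In particular, $\beta^2\ll\gamma\ll1$. All estimates are uniform in $s_0$ as $H\to\infty$.

*Forward from $s_0$.* Put $\psi=-\varphi$. While $p>0$, Eq. (9) gives

$$p^2=\tfrac14\beta_0^2+4\sin^2\tfrac\psi2-2\int_0^\psi\gamma(p+4\beta)\,d\psi . \tag{16}$$

Dropping the integral gives $p\le\beta_0+\psi$, so the integral is $o(\beta_0^2+\psi^2)$. Hence $p\asymp\beta_0+\psi$ until $\psi=3\pi/2$. This takes a $\tau$-interval of length $O(\log H)$.

From then on the integral has order $\gamma\gg\beta_0^2$. So $d=2\pi-\psi$ stays above a positive multiple of $\sqrt\gamma$ while $p\ge0$. By (7), $\ddot d\ge2d/\pi$ during this motion. Comparison with a hyperbolic cosine shows that $d$ can decrease only for a further $\tau$-interval of length $O(\log H)$.

Thus $p$ has a first zero $s_e=s_0+o(1)$, at which $d\asymp\sqrt\gamma$. This zero is simple, so it depends continuously on $(s_0,H)$.

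*Backward from $s_0$.* On $[0,s_0]$, Eq. (9) gives $p^2\ge\tfrac14\beta_0^2+4\sin^2(\varphi/2)$ as long as $p>0$. So $p$ stays positive, and each full turn takes a $\tau$-interval of length $O(\log H)$. The $\tau$-length of $[0,s_0]$ is at least $L\sqrt H/4$. Therefore $\theta(0)=\varphi(0)\to\infty$ as $H\to\infty$.

*Matching.* Fix a large $H_1$. For $H\ge H_1$, the function $2s_e-L$ is negative at $s_0=L/4$ and positive at $s_0=L/2$. Choose an integer $j\ge2$ with $\theta(0)<j\pi$ for all $s_0$ at $H=H_1$. Then choose $H_2>H_1$ with $\theta(0)>j\pi$ for all $s_0$ at $H=H_2$.

The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. Hence some $(s_0,H)$ gives $2s_e=L$ and $\theta(0)=j\pi$. By uniqueness for (2), $\theta(-s)=2j\pi-\theta(s)$, so $p$ and $K$ are even.

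The cable $[-s_e,s_e]$ has length $L$ and is stable by Lemma 7. Consider the successive points of $(0,s_e]$ where $\varphi=\pi$, $s=s_0$, $\varphi=-\pi$ and $s=s_e$. The signs of $K=\beta-p$ there are $-,+,-,+$. This gives three inflection points on each side. There are no others, by the upper bound of Theorem 2, since $\varepsilon\le H_1^{-3/2}\le\varepsilon_0$. $\circ$

**Example 4—five inflection points, equal tangents, any weight:** In the forward solution of Example 3, write $\theta(s_e)=\theta_e-2\pi$, where $\theta_e$ is small and positive. On $(s_0,s_e)$, the derivative $\kappa'=R\sin\varphi$ is first negative and then positive. So $\kappa$ has exactly two zeros there.

The angle $\theta$ thus rises from $\alpha(s_0)>0$, falls below $\theta_e-2\pi$, and rises to that value. It equals $-\theta_e$ at exactly one point $s_c$. This point lies strictly between the two zeros and depends continuously on $(s_0,H)$.

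Repeat the matching step with $s_c+s_e$ in place of $2s_e$. The resulting cable $[-s_c,s_e]$ has length $L$ and is stable by Lemma 7. Its endpoint angles are $\theta_e+2j\pi$ and $\theta_e-2\pi$, so its endpoint tangents are equal. It contains five of the six inflection points. $\circ$

## VII. Conclusion

For a uniform planar cable, counting inflection points remains a valid test for instability under gravity, but the threshold changes. Stable shapes have at most fourteen inflection points at every weight, and six occur at every positive weight. For sufficiently light cables, the weightless bound of two jumps to exactly three, four, five or six, according to the restrictions placed on the shape.

Two questions remain open. The first is an explicit value of $W_0$, which a planner would need in order to use Theorem 2. The second is the exact maximum for heavier cables, which lies between six and fourteen. By Theorem 2, a stable shape with more than six inflection points would have to contain a point where the internal force is below an absolute multiple of $(EI\,w^2)^{1/3}$.

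## Appendix: Details of Example 1

This appendix constructs the function $\xi$. With $m=4\pi/3$ and $q=\sin m/m$, define

$$\xi_o=\tfrac12s\cos s+qs-\left(1+\tfrac m2\cot m\right)\sin s,\qquad \xi_e=-\tfrac12s\sin s+d_1\cos s+d_0,$$

where

$$d_1=\frac12-\frac{m^2\sin m}{2(\sin m-m\cos m)}\approx6.685,\qquad d_0=\tfrac12m\sin m-d_1\cos m\approx1.529 .$$

Both functions vanish at $\pm m$ and have zero mean. They satisfy

$$-\xi_o''-\xi_o=\sin s-qs,\qquad -\xi_e''-\xi_e=\cos s-d_0 .$$

Elementary integration gives

$$\int_0^m\xi_o(\sin s-qs)\,ds\approx-7.520,\qquad \int_0^m\xi_e\cos s\,ds\approx13.809 .$$

Put $\xi=\xi_o-\tfrac12\xi_e$. Then $-\xi''-\xi=f+\tfrac12d_0$, and by parity

$$Q_0(\xi)=\int_{-m}^m\xi f\,ds<2\left(-7+\tfrac{14}4\right)<0 .$$
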